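# State estimation of the boundary-driven symmetric exclusion process: dilute marker trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a driven lattice gas without disorder, the long-range correlations are weak, and the density fluctuations are easily lost in the counting noise of a dilute marker. We determine how well they can be estimated in the steady state of the one-dimensional symmetric exclusion process on $L$ sites, with reservoir densities in $(0,1)$. A fraction $q$ of the particles is marked and observed continuously for a time $t$, and particles cannot pass each other. The target is the fluctuation field at the end of the record, tested against a smooth function $f$ supported away from the boundaries. Suppose that $qL\to\infty$ and that $q\le L^{-a}$ for some $a>0$. Then the minimum mean square error tends to zero if and only if $q^2t\to\infty$. For $q^{-2}\ll t\ll\min(q^{-3},L/q)$, it is asymptotic to $(q^2t)^{-1}\int_0^1 f^2(1-\rho)/\rho$, where $\rho$ is the mean density profile. An explicit estimator that counts marker jumps attains this value. The matching lower bound holds for all estimators, and is proved by hiding an extra particle between two markers.

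## 1. Introduction

A diffusive system between unequal reservoirs develops correlations across its whole length. In the absence of quenched disorder, their amplitude is inversely proportional to the number $L$ of sites, and the macroscopic density deviates from its mean only by order $L^{-1/2}$ [1]. It is not evident that such a small field can be recovered when most particles are invisible.

Pulkkinen [2] studied the recovery of a fluctuation field from one snapshot of a dilute marker. In his main example, a heavy-tailed random medium produces fluctuations of order one. With a marker fraction of order $\gamma/L$, Grandell's linear estimator [3] then has a mean square error of order $\gamma^{-1/2}$. He proposed carrying the method over to driven systems such as the exclusion process, whose covariance has the same piecewise linear shape. He also named two obstacles: weak correlations probably call for a stronger marker signal, and steric effects can invalidate the Cox process description of the markers.

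Here we find how far this programme can be taken for the symmetric exclusion process. No estimator recovers the field from a snapshot, even with $L^{1-a}$ markers. If the markers are followed in time, however, the original fraction $\gamma/L$ gives an error of at most a constant times $1/\gamma$, uniformly in $L$. For dilute markers we locate the required observation time. In a window of times beyond it, we compute the smallest possible error with its amplitude.

Much is known about the motion of a tracer in this process and its correlations with the surrounding density [4, 5]. Recent work on inference in lattice models uses trajectories or fluctuations to learn parameters and transport coefficients [6, 7]. Our parameters are known, and the unknown is the random state. To our knowledge, neither the order nor the amplitude of the optimal error was known for this filtering problem.

The main difficulty is the lower bound. A record contains every microscopic jump of every marker, so a calculation in Gaussian fluctuating hydrodynamics does not exclude a better nonlinear estimator. We use a Bayesian Cramér–Rao argument, in the spirit of the bound of Bobrovsky and Zakai for diffusions [8]. The new ingredient is a perturbation of the particle system that changes the density while leaving the record exactly unchanged.

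Section 2 states the results, constructs the estimator and proves its optimality. Section 3 discusses the role of exclusion and the regimes that remain open.

## 2. Fluctuation estimation

Let $\eta_x\in\{0,1\}$ be the occupation of site $x\in\{1,\dots,L\}$. A particle jumps to each vacant neighbouring site at rate one. Site $1$ is filled at rate $\rho_-$ when vacant and emptied at rate $1-\rho_-$ when occupied. Site $L$ behaves likewise with $\rho_+$. The densities $\rho_\pm\in(0,1)$ are fixed and may be equal. Each injected particle is independently a marker with probability $q\le 1/2$, and keeps its label until it leaves.

The process is stationary. Its law $\mu$ at a fixed time is the steady state of $\eta$, with the particles marked independently. Put $\rho(y)=\rho_-(1-y)+\rho_+y$ and $\chi=\rho(1-\rho)$. For a function $k$ on $[0,1]$, write $k_x=k(x/(L+1))$. Then $E\eta_x=\rho_x$, and [1]

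$$
\operatorname{Cov}(\eta_x,\eta_y)=-\frac{(\rho_+-\rho_-)^2}{L}\,\frac{x}{L+1}\Big(1-\frac{y}{L+1}\Big),\qquad x<y. \tag{1}
$$

Fix a nonzero $f\in C^2$ with compact support in $(0,1)$. The fluctuation field is

$$
Y_s=L^{-1/2}\sum_x f_x\,(\eta_x(s)-\rho_x).
$$

The *record* consists of the marker positions at all times in $[0,t]$. The smallest mean square error of any estimator of $Y_t$ is

$$
\mathrm{mmse}=E\big(Y_t-E[Y_t\mid\text{record}]\big)^2 .
$$

By stationarity, it is non-increasing in $t$. Below, $c$ and $C$ denote positive constants that do not depend on $L$, $q$ or $t$.

**Theorem.** *For $qL\ge1$ and $t>0$,*

$$
\mathrm{mmse}\le C\Big(\frac1{q^2t}+\frac1{qL}\Big). \tag{2}
$$

*If $L\to\infty$ and, for some fixed $a>0$,*

$$
q\le L^{-a},\qquad q^2t\to\infty,\qquad q^3t\to0,\qquad qt/L\to0, \tag{3}
$$

*then*

$$
q^2t\;\mathrm{mmse}\ \longrightarrow\ \kappa:=\int_0^1 f(y)^2\,\frac{1-\rho(y)}{\rho(y)}\,dy . \tag{4}
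$$

The theorem implies a threshold: *if $q\le L^{-a}$ and $qL\to\infty$, then $\mathrm{mmse}\to0$ if and only if $q^2t\to\infty$.* Sufficiency follows from (2). Conversely, suppose that $\mathrm{mmse}\to0$ along a sequence with $q^2t$ bounded. Choose $\tau\to\infty$ so slowly that $\tau q$, $\tau/(qL)$ and $\tau\cdot\mathrm{mmse}$ all tend to zero. The longer record of duration $\tau/q^2$ then satisfies (3) and contradicts (4). In particular, the error of a snapshot stays bounded away from zero.

### 2.1. Properties of the steady state

We first collect some static estimates, all obtained by standard methods.

*Concentration.* As a function of the set $A$, the moment $E\prod_{x\in A}\eta_x$ is harmonic for the exclusion process absorbed at $0$ and $L+1$, where absorbed particles contribute factors $\rho_-$ and $\rho_+$. The function $\prod_{x\in A}\rho_x$ has the same boundary values. It is superharmonic, because each adjacent pair contributes $-(\rho_{x+1}-\rho_x)^2$ times the remaining factors, and all other terms cancel. Hence $E\prod_A\eta_x\le\prod_A\rho_x$, a form of Liggett's inequality [9]. The same holds for vacancies.

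Exponential moments of linear sums with coefficients of one sign are therefore at most those for independent sites. Splitting the coefficients by sign and using Hoeffding's lemma gives

$$
P\Big(\Big|\sum_x b_x(\eta_x-\rho_x)\Big|\ge r\Big)\le2\exp\Big(-r^2\Big/\sum_x b_x^2\Big). \tag{5}
$$

*Comparison with a product measure.* Let $\nu$ be the product measure with densities $\rho_x$ and independent marks. The function $g=(\mu/\nu)^{1/2}$ depends only on $\eta$. We use Yau's entropy calculation [10], as applied to this model in [11]. Finer results on the entropy of the steady state are in [12, 13].

Let $\mathcal L$ be the generator, let $r(\eta,\eta')$ be the rates of $\eta$, and put $\epsilon=\rho_{x+1}-\rho_x$. Combine $E_\mu\mathcal L\log g^2=0$ with the inequality $g^2\log(g'^2/g^2)\le g'^2-g^2-(g'-g)^2$. This gives

$$
\sum_{\eta,\eta'}\nu(\eta)r(\eta,\eta')\big(g(\eta')-g(\eta)\big)^2\le E_\nu\mathcal Lg^2
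=-\epsilon^2\sum_x\frac{\operatorname{Cov}(\eta_x,\eta_{x+1})}{\chi_x\chi_{x+1}}\le\frac C{L^2}. \tag{6}
$$

To check the equality, put $\omega_x=(\eta_x-\rho_x)/\chi_x$. A bond contributes the $\mu$-mean of $\epsilon(\omega_x-\omega_{x+1})-\epsilon^2\omega_x\omega_{x+1}$, and the reservoirs contribute those of $-\epsilon\omega_1$ and $\epsilon\omega_L$. The last inequality in (6) follows from (1).

The configuration $\eta^x$, with site $x$ flipped, can be reached by moving the content of $x$ to site $1$, flipping it and moving it back. Each bond is used at most twice, and every intermediate bijection changes $\nu$ by a bounded factor. By the Cauchy–Schwarz inequality and (6),

$$
\sum_xE_\nu\big(g(\eta^x)-g(\eta)\big)^2\le C. \tag{7}
$$

The logarithmic Sobolev inequality for products of non-degenerate Bernoulli measures [14] bounds the relative entropy $E_\mu\log g^2$ by a constant times this sum. The entropy inequality then gives two *transfer rules*:

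- Events whose $\nu$-probability tends to zero also have $\mu$-probability tending to zero.
- If $E_\nu\exp(Z^2/b)\le2$, then $E_\mu Z^2\le Cb$.

Under $\nu$ and given the markers, the remaining sites are independent with densities $\tilde\rho_x=\rho_x(1-q)/(1-q\rho_x)$. Let $\pi_x$ be the $\mu$-probability that $x$ is occupied, given that it has no marker and given all other sites. For a bond without markers, let $\theta_x$ be the $\mu$-conditional mean of $\eta_x-\eta_{x+1}$, given the configuration up to exchange of these two sites. Define $\theta'_x$ in the same way from $\nu$. Summing over sites and bonds without markers, we have

$$
E\sum_x(\pi_x-\tilde\rho_x)^2\le C,\qquad E\sum_x(\theta_x-\theta'_x)^2\le C/L^2. \tag{8}
$$

Indeed, for two configurations with $\nu$-weights $n,n'$ and values $g,g'$,

$$
(ng^2+n'g'^2)\Big(\frac{ng^2}{ng^2+n'g'^2}-\frac n{n+n'}\Big)^2\le\frac{nn'}{n+n'}(g-g')^2,
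$$

so (8) follows from (7) and (6).

*Cells.* Let $X_1<\dots<X_M$ be the marker positions, with $X_0=0$ and $X_{M+1}=L+1$. Cell $j$ consists of the $D_j=X_{j+1}-X_j-1$ sites between $X_j$ and $X_{j+1}$. Let $G$ be the event that there is a marker on each side of the support of $f$, and that $\sum_{j=0}^MD_j^3\le C_0L/q^2$. For $C_0$ large,

$$
P(G^c)\le C(qL)^{-4}. \tag{9}
$$

To see this, note that adding markers preserves $G$. By monotone coupling with two reservoirs of density $\min(\rho_-,\rho_+)$, it suffices to treat independent markers of density $q\min(\rho_-,\rho_+)$. Except with probability $Ce^{-cqL}$, there are at most $2qL$ of these, with one on each side of the support. Their spacings are independent geometric variables. A sum of $n$ terms $(qD_j)^3$ has eighth central moment at most $Cn^4$, which proves (9).

Finally, let $q\to0$ and $qL\to\infty$, and let $k$ be continuous with compact support in $(0,1)$. Under $\nu$ and given $X_1,\dots,X_j$, the variable $qD_j$ has bounded moments. It is asymptotically exponential with parameter $\rho_{X_j}$, uniformly on the support of $k$. Chebyshev's inequality for martingale differences and the law of large numbers for the marker positions give, for $0\le\alpha<\beta\le\infty$,

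$$
\frac{q^2}L\sum_jk_{X_j}D_j^3\,\mathbf 1\{\alpha\le qD_j\le\beta\}\longrightarrow\int_0^1k\rho^2\int_\alpha^\beta z^3e^{-\rho z}\,dz\,dy . \tag{10}
$$

The convergence is in probability under $\nu$, and hence under $\mu$. Without truncation, the limit is $6\int k/\rho^2$.

### 2.2. Jump-counting estimator

A marker jumps into a cell only when the adjacent site is vacant, so its activity measures the density in that cell. To use this, let $W_j$ be the sum of $f_y$ over cell $j$. For a bond $(x,x+1)$ inside a cell, put

$$
w_x=\tfrac12\Big(\sum_{y\le x}f_y-\sum_{y>x}f_y\Big),
$$

where the sums run over that cell. Put $w_x=0$ on all other bonds. On $G$, we have $\sum w_x^2\le CL/q^2$ and $\sum W_j^2\le CL/q$.

Markers jump into a nonempty cell between two markers at the total rate $r_j=2-\eta_{X_j+1}-\eta_{X_{j+1}-1}$. Summation by parts in each cell shows that, on $G$,

$$
\sqrt L\,Y=\sum_xf_x(1-\rho_x)-\frac12\sum_jW_jr_j+\sum_xw_x(\eta_x-\eta_{x+1}). \tag{11}
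$$

We therefore define

$$
\hat Y=\frac1{t\sqrt L}\Big[\int_0^t\mathbf 1_G\sum_x\big\{f_x(1-\rho_x)+w_x(\tilde\rho_x-\tilde\rho_{x+1})\big\}\,ds-\frac12\sum_{\text{marker jumps}}\mathbf 1_GW\Big]. \tag{12}
$$

In the last sum, $W$ is the weight of the cell entered, and both factors are evaluated just before the jump. The estimator depends only on the record.

Assume that $t\le L^2$. The martingale part of $Y_s$ has quadratic variation of rate at most $C/L^2$. By (5), its drift has $L_2$ norm at most $C/L^2$. Thus $E(Y_t-Y_s)^2\le Ct/L^2$ for $0\le s\le t$. Also, $E[Y^2;G^c]\le C(qL)^{-2}$ by (5) and (9). It remains to compare $\hat Y$ with the time average of $\mathbf 1_GY$. By (11),

$$
\frac1t\int_0^t\mathbf 1_GY_s\,ds-\hat Y=\frac1{t\sqrt L}\Big[\mathcal M_t+\int_0^t(U+U'+U'')\,ds\Big].
$$

Here $\mathcal M$ is the compensated jump sum, which satisfies $E\mathcal M_t^2\le CtL/q$, and

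$$
U=\mathbf 1_G\sum w_x(\eta_x-\eta_{x+1}-\theta_x),\qquad U'=\mathbf 1_G\sum w_x(\theta_x-\theta'_x),
$$

$$
U''=\mathbf 1_G\sum w_x(\theta'_x-\tilde\rho_x+\tilde\rho_{x+1}).
$$

By (8), $EU'^2\le C/(q^2L)$. The variable $\theta'_x$ is bounded by $C/L$ and depends only on its two sites. Given the markers, its $\nu$-mean is $\tilde\rho_x-\tilde\rho_{x+1}$. Hoeffding's inequality for even and odd bonds separately, followed by the second transfer rule, gives $EU''^2\le C/(q^2L)$.

For the main term $U$, we use the Kipnis–Varadhan method [15] with forward and backward martingales [16]. Let $\mathcal L^*$ be the adjoint in $L_2(\mu)$ of the generator of the marked process. Since $EU=0$, there is a function $h$ with $-\frac12(\mathcal L+\mathcal L^*)h=U$. Its Dirichlet form is $\mathcal E=E[Uh]$. The integral $\int_0^tU\,ds$ is the average of the Dynkin martingales of $h$ for the process and for its time reversal. Each has variance $2t\mathcal E$, so the integral has variance at most $2t\mathcal E$.

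Let $\nabla_xh$ be the change in $h$ when sites $x$ and $x+1$ are exchanged. Given the configuration up to this exchange, the covariance of $\eta_x-\eta_{x+1}$ and $h$ is at most $|\nabla_xh|/2$ in absolute value. On a bond without markers, the exchange leaves $\mathbf 1_Gw_x$ unchanged. Hence

$$
\mathcal E\le\tfrac12\sqrt{\Gamma\cdot2\mathcal E},\qquad\Gamma:=E\Big[\mathbf 1_G\sum_xw_x^2\,\mathbf 1\{\eta_x\ne\eta_{x+1}\}\Big].
$$

Thus $2\mathcal E\le\Gamma$, and altogether

$$
\|Y_t-\hat Y\|_2\le\Big(\frac\Gamma{tL}\Big)^{1/2}+C\Big(\frac t{L^2}+\frac1{(qL)^2}+\frac1{qt}\Big)^{1/2}. \tag{13}
$$

Since $\Gamma\le CL/q^2$, using only the last $\min(t,L/q)$ time units proves (2).

Under (3), we have $qL\to\infty$, and the last bracket in (13) is $o(1/(q^2t))$. In cell $j$,

$$
\sum_x w_x^2=f_{X_j}^2D_j^3/12+O(D_j^2+D_j^4/L).
$$

Under $\nu$ and given the markers, the sum defining $\Gamma$ has mean $\sum w_x^2(2\chi_x+o(1))$. Its conditional variance is at most $C\sum D_j^5$, whose expectation is $O(L/q^4)$. Now (10), the first transfer rule and bounded convergence yield

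$$
\frac{q^2\Gamma}L\longrightarrow\int_0^1\frac{2\chi f^2}{12}\cdot\frac6{\rho^2}=\kappa .
$$

This proves the upper bound in (4).

### 2.3. Hiding a particle

From now on we assume (3). A quantity is called *negligible* if it is $O(L^{-k})$ for every $k$.

*Boxes.* Fix a small $\delta>0$. Take the cells at time zero that meet the support of $f$ and satisfy $\delta\le qD_j\le1/\delta$. Remove $\lceil\delta D_j\rceil$ sites from each end. The resulting intervals are the *boxes*, and they stay fixed in time. A box $B$ has length $\ell\asymp1/q$. Write $\rho_B,\chi_B,f_B$ for the values at the left marker of its cell. By (10) and bounded convergence,

$$
\frac{q^2}LE\sum_Bf_B^2\chi_B\ell^3\longrightarrow c_\delta,\qquad\text{where } c_\delta\to6\kappa\text{ as }\delta\to0. \tag{14}
$$

Constants may now depend on $\delta$ and on the function $\Phi$ chosen below.

Put $R=\lfloor q^{-1/10}\rfloor$. Call a configuration *regular* if $|\sum(\eta_x-\rho_x)|\le R^{2/3}$ on every interval of $R$ sites. Let $T$ be the smaller of $t$ and the first irregular time.

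A set of configurations with negligible $\mu$-measure is visited during $[0,t]$ with negligible probability. Indeed, a visit either lasts until time $t$ or ends with a jump, and the expected number of such jumps is at most $(L+1)t$ times the measure of the set. By (5) and $q\le L^{-a}$, it follows that $P(T<t)$ is negligible.

Let $\mathcal A$ be the event that no marker visits any box during $[0,t]$. It is determined by the record. We claim that $P(\mathcal A^c)$ is negligible too.

Let $J_x(s)$ be the integrated current through a bond $(x,x+1)$ at the edge of a box. Particles keep their order. From a regular initial configuration, a marker can therefore enter the box only if some such current reaches $c/q$ in absolute value. Put $K=\lfloor\min(q^{-3/2},c_0L)\rfloor$ with $c_0$ small, and let

$$
\bar J=\sum_y\beta_yJ_y,\qquad\beta_y=(K-|y-x|)_+/K^2 .
$$

By conservation of particles, $J_x-\bar J$ is the increment of a sum $\sum b_y(\eta_y-\rho_y)$ with at most $2K$ terms and $|b_y|\le1$. The drift of $\bar J$ is $-\epsilon+\sum(\beta_y-\beta_{y-1})(\eta_y-\rho_y)$. Apply (5) to both sums. Outside an event of negligible probability,

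$$
|J_x(s)|\le2RK^{1/2}+t\,(L^{-1}+RK^{-3/2})+|\mathcal N_s|\qquad(s\le t),
$$

where $\mathcal N$ is the martingale part of $\bar J$. By (3), the deterministic terms are $o(1/q)$.

The jumps of $\mathcal N$ are at most one, and its predictable quadratic variation is at most $b=t/K\le Cq^{-3/2}$. Such a martingale satisfies $P(\sup|\mathcal N|\ge r)\le2\exp(-r^2/(2b+2r))$ [17]. Taking $r=q^{-9/10}$ and summing over the possible bonds proves the claim.

*Weights.* Fix a smooth concave function $\Phi$ on $[0,1]$ that is positive inside, vanishes at both endpoints and is linear near them. Put

$$
m_1=\int_0^1\Phi^2,\qquad m_2=\int_0^1\big((\Phi^2)'\big)^2 .
$$

The ratio $m_1^2/m_2$ can be made arbitrarily close to $1/12$. To do so, replace $\sqrt{y(1-y)}$ by its chords near the endpoints and smooth the corners.

Number the sites of a box $1,\dots,\ell$, and set $\phi_x=\Phi((x-\frac12)/\ell)$. For vectors on the box, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean product and norm. Define a symmetric matrix $H$ by

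$$
\langle e,He\rangle=2e_1^2+\sum_{x<\ell}(e_{x+1}-e_x)^2+2e_\ell^2 .
$$

Put $V_x=(H\phi)_x/\phi_x$ and $A=H-\operatorname{diag}V$, so that $A\phi=0$. Since $H\phi$ vanishes near both ends, $|V_x|\le C/\ell^2$.

We realize the bulk dynamics by giving each bond a Poisson clock of rate two, with a fair coin at each ring. On heads, the two contents are exchanged if exactly one site is vacant. The *thread* $\Xi^y$ is the path from $y$ that crosses every adjacent bond at which heads occurs. The occupation is constant along a thread in the bulk. A thread from a box is killed if it sits at an end site when the clock of the outward bond rings. Its weight is

$$
\Omega_y=\mathbf 1\{\text{not killed by time }t\}\exp\int_0^tV(\Xi^y_s)\,ds .
$$

Survival is exponentially unlikely when $t\gg\ell^2$, so these weights fluctuate strongly. We will average them over the coins that have no effect on the particles.

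Define two nonnegative vectors on each box. The vector $v^1$ is carried by particles and $v^0$ by vacancies. Initially,

$$
v^1_0(x)=\phi_x\eta_x(1-\pi_x)/\chi_B,\qquad v^0_0(x)=\phi_x(1-\eta_x)\pi_x/\chi_B . \tag{15}
$$

Between rings, $\dot v(x)=V_xv(x)$. At a ring, they change as follows:

- On an inner bond with equal occupations, the two entries are replaced by their average.
- On an inner bond with unequal occupations, the entries are exchanged if the particle jumps.
- On an outward bond, the entry at the end site is set to zero.

Let $\mathcal F_s$ be generated by the marked trajectory and the ring times up to time $s$. Given $\mathcal F_t$, the coins at rings with equal occupations are still independent and fair. Hence, for $\sigma\in\{0,1\}$ and any vector $e$,

$$
\langle e,v^\sigma_t\rangle=\sum_{y\in B}v_0^\sigma(y)\,E\big[\Omega_y\,e(\Xi_t^y)\mid\mathcal F_t\big]. \tag{16}
$$

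The drift of $v^\sigma$ is $-Av^\sigma$. In particular, $Z^\sigma_B(s)=\langle\phi,v^\sigma_s\rangle$ is a nonnegative martingale. The role of a score function is played by

$$
S_s=\sum_Ba_B\big(Z_B^1(s)-Z_B^0(s)\big),\qquad a_B=q^2\ell^2f_B\chi_B .
$$

*An exact identity.* Let $\Delta=\sqrt L\,(Y_t-E[Y_t\mid\text{record}])$. Then

$$
E[\mathbf 1_{\mathcal A}\,\Delta\,S_t]=E\Big[\mathbf 1_{\mathcal A}\sum_Ba_B\langle f\phi,v^0_t\rangle\Big], \tag{17}
$$

where $f$ is evaluated at the actual sites of the box.

To prove (17), insert (16) on both sides. The conditioning on $\mathcal F_t$ can be dropped, because the other factors are $\mathcal F_t$-measurable. Fix a site $y$, condition on its having no marker at time zero, and fix the initial contents of all other sites. This determines the boxes. Suppose that $y$ lies in one of them, and compare the two trajectories that start with $\eta_y=0$ and $\eta_y=1$. Use the same clocks, coins and reservoir events for both.

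Suppose that $\Omega_y\ne0$ and that $\mathcal A$ holds for one of the trajectories. Every ring next to the thread then occurs on an inner bond without markers, where heads acts as an exchange of contents. By induction over the rings, the trajectories differ only at $\Xi^y_s$. One has a vacancy there, and the other has an unmarked particle. Both therefore lie in $\mathcal A$ and have the same record, and their values of $\Delta$ differ by $f$ at the site $\Xi^y_t$.

The two initial states have conditional probabilities $1-\pi_y$ and $\pi_y$. By (15), they enter the left side of (17) with opposite signs and the same weight $\phi_y\pi_y(1-\pi_y)/\chi_B$. Taking their difference and summing over $y$ gives (17).

### 2.4. Spreading of the hidden particle

Identity (17) is useful only if $S$ has small variance. This requires the weights to stay spread over the box, although they mix only where two particles, or two vacancies, touch. Diffusion in such degenerate dynamic environments was studied by Mourrat and Otto [18]. We borrow their idea of controlling a gradient by the dissipation accumulated over time. Here it is implemented with an explicit function of the gaps.

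Fix a box, a value $\sigma$ and a regular initial configuration. Expectations in this subsection are conditional on that configuration, and all bounds are uniform in it. Write $v=v^\sigma$ and $Z=Z_B^\sigma$. Let $p=\rho_B$ if $\sigma=1$, and $p=1-\rho_B$ if $\sigma=0$.

Number the particles (if $\sigma=1$) or vacancies (if $\sigma=0$) from left to right, and let them keep their numbers as they move. Let $u_i$ be the entry of $v$ carried by number $i$, with $u_i=0$ outside the box. Put $d_i=u_{i+1}-u_i$, and let $\xi_i$ be the number of sites between $i$ and $i+1$. Before time $T$, regularity gives $\xi_i\le R-1$.

For $x\in B$, let $\tilde v(x)$ be the value $u_i$ of the nearest carrier at or to the left of $x$. Then

$$
v(x)=\mathbf 1\{\eta_x=\sigma\}\,\tilde v(x),\qquad\langle\tilde v,H\tilde v\rangle\le2\|d\|^2 . \tag{18}
$$

Put $z=Z(0)/\|\phi\|^2\le C$ and $I=E\int_0^T\|\tilde v\|^2ds$. The latter is finite, since $v$ is bounded on $[0,t]$. We shall prove that

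$$
I\le Ct\ell,\qquad E\int_0^T\|p\tilde v-z\phi\|^2\,ds=o(t\ell). \tag{19}
$$

*Small gradients.* A ring on a bond $b$ acts on $u$ by an orthogonal projection: it averages two consecutive entries, deletes one entry, or does nothing. Let $\Delta_bu$ be the change, and put $Q=2\sum_b\|\Delta_bu\|^2$. The drift of $\|u\|^2$ is at most $C\ell^{-2}\|u\|^2-Q$. Since $\|v_0\|^2\le C\ell$,

$$
E\int_0^TQ\,ds\le C(\ell+\ell^{-2}I). \tag{20}
$$

Carriers in contact contribute at least $d_i^2$ to $Q$, so $\sum_{i:\xi_i=0}d_i^2\le Q$.

To control the remaining differences, let $k(\xi)=\xi(2R-\xi)$ and $\Theta=\sum_id_i^2k(\xi_i)$. Up to and including time $T$, we have $0\le k(\xi_i)\le R^2$. A gap increases at rate at most two, and a positive gap decreases at rate exactly two. The drift of $k(\xi_i)$ is therefore at most $-4$ when $\xi_i>0$, and at most $4R$ when $\xi_i=0$.

A ring changes at most three of the $d_i$, each by at most $2\|\Delta_bu\|$, and each $d_i$ is affected by at most four bonds. Between rings, $\|\dot d\|\le C\ell^{-2}\|u\|$. It follows that the drift of $\Theta$ is at most

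$$
-4\|d\|^2+CR^2\big(Q+\|d\|Q^{1/2}+\ell^{-2}\|d\|\|u\|\big)\le-\|d\|^2+CR^4\big(Q+\ell^{-4}\|u\|^2\big).
$$

Since $\Theta_0\le CR^2\ell$ and $\Theta_T\ge0$, integration and (20) give

$$
E\int_0^T\|d\|^2ds\le CR^4(\ell+\ell^{-2}I). \tag{21}
$$

*Relaxation of the slow modes.* Let $x_*$ maximize $\phi$. Because $A\phi=0$ and $\phi$ is unimodal, any vector $b$ satisfies

$$
\langle\phi b,A(\phi b)\rangle=\sum_x\phi_x\phi_{x+1}(b_{x+1}-b_x)^2\ge\ell^{-2}\sum_x\phi_x^2(b_x-b_{x_*})^2 .
$$

Thus zero is a simple eigenvalue of $A$, and all others are at least $\ell^{-2}$. Let $\Pi$ be the spectral projection of $A$ onto $[0,\ell^{-3/2}]$. The eigenvalues of $H$ are $4\sin^2(\pi n/2\ell)$ for $1\le n\le\ell$, so $\Pi$ has rank at most $C\ell^{1/4}$.

For a vector $e$, let $|\nabla e|_\infty$ be the largest absolute value in the list

$$
2e_1,\quad e_2-e_1,\quad\dots,\quad e_\ell-e_{\ell-1},\quad-2e_\ell .
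$$

The martingale part of $\langle e,v\rangle$ has quadratic variation of rate at most $C|\nabla e|_\infty^2\|v\|^2$. The entries of the list cannot all have the same strict sign, and their successive differences are $-(He)_x$. A unit eigenvector of $A$ with eigenvalue $\lambda>0$ therefore satisfies $|\nabla e|_\infty\le\sum_x|(He)_x|\le C\sqrt\ell\,\lambda$. Dynkin's formula for $\langle e,v\rangle^2$ gives

$$
2\lambda\,E\int_0^T\langle e,v\rangle^2ds\le\langle e,v_0\rangle^2+C\ell\lambda^2I .
$$

For the zero mode, $|\nabla\phi|_\infty\le C/\ell$ gives

$$
E\big(Z(s\wedge T)-Z(0)\big)^2\le C\ell^{-2}I . \tag{22}
$$

Summing over the range of $\Pi$, we obtain

$$
E\int_0^T\|\Pi v-z\phi\|^2ds\le C\ell^3+C\big(\ell^{-1/4}+t\ell^{-3}\big)I . \tag{23}
$$

*Local averaging.* Let $\psi$ be a vector on the box, extended by zero. Comparing it with its moving average over $R$ sites shows that, in a regular configuration,

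$$
\Big|\sum_x\psi_x(\eta_x-\rho_B)\Big|\le o(1)\sum_x|\psi_x|+R\sum_x|\psi_{x+1}-\psi_x| . \tag{24}
$$

Apply this to the pointwise product $\psi=e\tilde v$, where $e$ is a unit vector in the range of $\Pi$. Such a vector has $\langle e,He\rangle\le C\ell^{-3/2}$. By (18) and the Cauchy–Schwarz inequality,

$$
\|\Pi(v-p\tilde v)\|\le o(1)\|\tilde v\|+CR\|d\| .
$$

On the complementary subspace,

$$
\|(1-\Pi)\tilde v\|^2\le\ell^{3/2}\langle\tilde v,A\tilde v\rangle\le2\ell^{3/2}\|d\|^2+C\ell^{-1/2}\|\tilde v\|^2 .
$$

Together these give $\|p\tilde v-\Pi v\|^2\le o(1)\|\tilde v\|^2+C\ell^{3/2}\|d\|^2$.

Now $R^4\ell^{-1/2}\to0$ and $t\ell^{-3}\to0$. Hence (21) and (23) imply

$$
E\int_0^T\|p\tilde v-z\phi\|^2ds\le C\ell^3+o(1)\,I .
$$

It follows that $I\le Ct\ell+C\ell^3+o(1)I$. Since $\ell^2=o(t)$, both claims in (19) follow.

### 2.5. Lower bound for all estimators

We now average over the initial configuration and evaluate the two sides of (17). By (15), and by (24) with $\psi=\phi^2$, a regular initial configuration has

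$$
(z-1)^2\le o(1)+\frac C\ell\sum_{x\in B}(\pi_x-\tilde\rho_x)^2
$$

for both values of $\sigma$. Thus (8) gives

$$
E\sum_B\ell\,(z-1)^2=o(L). \tag{25}
$$

*Removing the exceptional events.* Let $\bar Z$ be the sum of all the martingales $Z_B^\sigma$. By (19) and (22), $\|\bar Z(T)\|_2\le CL$. Optional stopping gives $E[\bar Z(t);T<t]=E[\bar Z(T);T<t]$. By the Cauchy–Schwarz inequality, this quantity and $E[\bar Z(T);\mathcal A^c]$ are negligible.

Since $|\Delta|\le CL$ and $|a_B|\le C$, we may drop $\mathbf 1_{\mathcal A}$ from (17) and stop the weights at $T$, at negligible cost. On a box, $f=f_B+o(1)$. The martingale property, (25) and (14) then yield

$$
E[\Delta S_T]=E\sum_Ba_Bf_BZ_B^0(0)+o(L)=\big(m_1c_\delta+o(1)\big)L . \tag{26}
$$

*Variance of the score.* By (15),

$$
S_0=\sum_B\frac{a_B}{\chi_B}\sum_{x\in B}\phi_x(\eta_x-\pi_x).
$$

The coefficients are bounded and determined by the markers. If $\pi_x$ is replaced by $\tilde\rho_x$, the second moment is at most $CL$, by Hoeffding's inequality and the second transfer rule. By (8), the difference also has second moment at most $CL$. So $ES_0^2\le CL=o(q^2tL)$.

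The second moment of $S_T-S_0$ is the expected sum of its squared jumps. No ring affects two boxes. Averaging and deletion change $Z^\sigma_B$ by at most $C\ell^{-1}\|\Delta_bu\|$. There are at most $CqL$ boxes, so by (19) and (20), these jumps contribute at most

$$
CqL\cdot q^2\,(q^{-1}+qt)=o(q^2tL).
$$

The remaining jumps are particle moves on inner bonds. They occur at rate $\mathbf 1\{\eta_x\ne\eta_{x+1}\}$. The particle and the vacancy move in opposite directions, so $Z_B^1-Z_B^0$ changes by $\pm(\phi_{x+1}-\phi_x)$ times the sum of the two weights that they carry. By (19) and (25), we may replace this sum by

$$
\frac{\phi_x}{\rho_B}+\frac{\phi_x}{1-\rho_B}=\frac{\phi_x}{\chi_B},
$$

at a total cost $o(q^2tL)$. Consequently,

$$
ES_T^2\le E\int_0^t\sum_xb_x\mathbf 1\{\eta_x\ne\eta_{x+1}\}\,ds+o(q^2tL),
$$

where $b_x=a_B^2(\phi_{x+1}-\phi_x)^2\phi_x^2/\chi_B^2$ on inner bonds and $b_x=0$ elsewhere.

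These coefficients satisfy $b_x\le Cq^2$ and $\sum|b_{x+1}-b_x|\le Cq^3L$. Consider the moving average of $\mathbf 1\{\eta_x\ne\eta_{x+1}\}-2\chi_x$ over $R$ bonds. The spatial mean of its absolute value is bounded and tends to zero in $\nu$-probability. By the first transfer rule, it tends to zero in $L_1(\mu)$. The comparison used for (24) therefore lets us replace the indicator by $2\chi_B$, again at cost $o(q^2tL)$.

In each box, $\sum_x(\phi_{x+1}-\phi_x)^2\phi_x^2=(m_2+o(1))/(4\ell)$. With (14), this gives

$$
ES_T^2\le\big(\tfrac12m_2c_\delta+o(1)\big)\,q^2tL . \tag{27}
$$

Finally, $E\Delta^2=L\cdot\mathrm{mmse}$. The Cauchy–Schwarz inequality, (26) and (27) give

$$
\liminf q^2t\;\mathrm{mmse}\ge\frac{2m_1^2c_\delta}{m_2}.
$$

Let $m_1^2/m_2\to1/12$ and $\delta\to0$. By (14), the right side tends to $\kappa$. This completes the proof of (4).

## 3. Discussion

For the symmetric exclusion process in the regime (3), counting marker jumps is asymptotically optimal among all uses of the record. The error has a simple reading. The number of particles in a cell of length $D$ is uncertain with variance $\chi D^3/(6t)$, and summing over cells of exponentially distributed length gives (4). The weak long-range correlations do not enter the amplitude, and the same formula holds in equilibrium.

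The steric effects that obstruct the Cox description in [2] are what make the estimation work. To see this, change the dynamics so that each bond exchanges its contents at rate one, whatever they are, and each end site is refreshed from its reservoir at rate one. Markers can now pass unmarked particles, while the law of $\eta$ is unchanged. Reveal all clocks, and reveal which refreshments produced markers. This determines the record. The sites without markers at time $t$ trace back to distinct refreshments, so they are conditionally independent, with variances bounded below. For large $L$, the error is then at least $c\int f^2$, however long the record is.

We have not determined the exact error outside the window (3). When $q^2t$ tends to a constant, we expect a crossover function. When $t$ exceeds $q^{-3}$, the variance per cell falls below one, and we expect rounding to integer particle numbers to improve on (4). When $t$ exceeds $L/q$, the steady current carries markers through the fixed boxes, and a sharp analysis would have to follow the flow. The upper bound (2) holds in all three regimes.
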